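# LEARNING TO SAMPLE WITH CLIPPED JUMP DISTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proposals for Markov chain Monte Carlo (MCMC) are commonly trained to maximize their expected squared jump distance (ESJD). Short jumps show that a chain is slow, but long jumps need not show that it is fast. We determine when they do, for random-walk Metropolis chains with an arbitrary learned increment law and a randomized step length. On every log-concave target in $\mathbb R^d$, the worst-direction ESJD, with jumps clipped at $d^{-1/2}$ standard deviations, lower bounds the warm-start convergence rate up to logarithmic factors. No smoothness, strong log-concavity or acceptance condition is needed, and no larger clipping radius works. The guarantee extends to multimodal targets with arbitrary involutive jumps between modes. It also shows that the Gibbs sampler mixes from a warm start in $\tilde O(d^2)$ steps on every isotropic log-concave target, which is optimal. The proof rests on a sharp reverse Cramér–Rao inequality for the boundary of a polytope.

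## 1 INTRODUCTION

MCMC draws samples from an unnormalized density by proposing moves and accepting or rejecting them. Its efficiency depends on the proposal, which is increasingly learned from the target. Learning requires an objective, and the convergence rate is an impractical one because it involves a minimum over all functions on the state space.

The usual substitute is the ESJD (Pasarica & Gelman, 2010; Levy et al., 2018). Its classical justification is a diffusion limit for smooth product targets (Roberts et al., 1997), which does not cover an arbitrary learned proposal. Anonymous (2027) therefore asks for training objectives that are *sufficient* for convergence. That work supplements the ESJD with three constraints and proves ergodicity when they hold at every state. The constraints force each proposal to be close to the entire target, so they say nothing about chains that explore a mode by small moves.

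We show that for such chains the jump distance itself can be made sufficient. It must be measured in the worst direction and clipped at radius $d^{-1/2}$. The resulting objective controls the convergence rate with only logarithmic loss, whether the increments are Gaussian, sparse, finitely supported or generated by a neural network (Theorem 1). Rewarding jumps of length $r\in[d^{-1/2},1]$ can overstate the rate by a factor $dr^2$, and up to logarithms by no more (Theorems 1 and 2). The geometric reason is a new inequality showing that the walls of a convex body cannot obstruct any one direction too strongly (Theorem 3).

## 2 BACKGROUND

A distribution is *isotropic* if it has mean zero and identity covariance. Every log-concave density becomes isotropic after an affine change of variables, and we measure lengths in those coordinates. The letters $c,C,\varepsilon_0$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

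### 2.1 Markov Chain Monte Carlo

Let $X\sim p$ and let $X'$ be the next state of a $p$-reversible chain. Its Dirichlet form is $\mathcal E(f)=\frac12\mathbb E(f(X')-f(X))^2$. The *$\varepsilon$-spectral gap* $\gamma_\varepsilon$ is the largest $\gamma$ such that

$$\gamma\left(\operatorname{Var}_pf-\varepsilon\|f\|_\infty^2\right)\le\mathcal E(f)\qquad\text{for all bounded }f. \tag{1}$$

Start the lazy chain from a law $\mu_0\le Mp$. Each step reduces the variance of the relative density $f$ by at least $\mathcal E(f)/2$ and does not increase its supremum. Hence, for $\gamma\le\min(\gamma_\varepsilon,1)$,

$$\chi^2(\mu_k\|p)\le M^2\left(\varepsilon+e^{-\gamma k/2}\right). \tag{2}$$

If $\gamma_\varepsilon>0$ for all $\varepsilon>0$, bounded invariant functions are constant and the chain is ergodic.

### 2.2 Learned Proposals

Let $\pi$ be any law of increments, for instance the output law of a network fed with noise. Draw $\xi\sim\pi$ and an independent step length $S\in[-1,1]$ with density

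$$k(t)=\frac1{2|t|\log^2(e/|t|)}.$$

The *$\pi$-walk* proposes $x+S\xi$ and accepts with probability $\min\{1,p(x+S\xi)/p(x)\}$. This is involutive MCMC (Neklyudov et al., 2020) for the map $(x,\xi,S)\mapsto(x+S\xi,\xi,-S)$. Some randomization of the length is necessary, since lattice increments alone are not ergodic.

**Training.** Let $\Delta=X'-X$ be the accepted displacement. We define the *clipped ESJD* by

$$J_\rho=\lambda_{\min}\Big(\mathbb E\big[\Delta\Delta^\top\min\{1,\rho^2/|\Delta|^2\}\big]\Big). \tag{3}$$

Thus $J_\infty$ is the ESJD in the worst direction. The ordinary ESJD is the trace of the same matrix, and can be large even if one coordinate never moves.

## 3 TRAINING PROPOSALS WITH CLIPPED JUMP DISTANCES

We first treat one mode (Section 3.1), show that the clipping radius is optimal (Section 3.2), and explain its origin (Section 3.3). Section 3.4 treats several modes.

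### 3.1 Mixing within a mode

**Theorem 1.** *Let $p$ be isotropic and log-concave on $\mathbb R^d$, and let $\pi$ be any law on $\{|\xi|\le r\}$. Suppose $J:=J_{1/\sqrt d}>0$. For $\varepsilon\le\varepsilon_0$, put $L=\log\frac{ed(1+r)}{\varepsilon J}$. Then the $\pi$-walk satisfies*

$$\gamma_\varepsilon\ge\frac{c\,J}{L^6} \tag{4}$$

*and*

$$\frac{c\,J_\infty}{L^6\,\big(1+d\min(r,1)^2\big)}\le\gamma_\varepsilon\le J_\infty. \tag{5}$$

The proof is in Appendix C. For $r\le d^{-1/2}$, lag-one autocorrelations of linear functions therefore determine the gap up to logarithms.

### 3.2 Choosing the clipping radius

**Theorem 2.** *For all large $d$ and all $r\in[d^{-1/2},1]$, there is a law $\pi$ on $\{|\xi|\le r\}$ whose walk on the isotropic cube satisfies*

$$J_r=J_\infty\ge cr^2/d,\qquad\gamma_\varepsilon\le C/d^2\quad(\varepsilon\le1/8).$$

The factor $dr^2$ in (5) is thus attained, and (4) fails by that factor if $J$ is replaced by $J_r$. In the example, one coordinate acts as a piston held in place by all the others. It jumps back and forth quickly but makes little net progress (Appendix D).

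### 3.3 Why short moves are accepted

A fixed direction might be obstructed far more than a random one. The next theorem limits this. Call $\mu$ an *exponential measure* on a convex set $K$ if its density is proportional to $e^{-\langle\beta,x\rangle}\mathbb 1_K$.

**Theorem 3 (Reverse Cramér–Rao inequality).** *Let $K=\{x:\langle a_j,x\rangle\le1\ \forall j\}$ be a polytope with facets $F_j$. Let $\mu$ be an exponential measure on $K$ with mean zero and covariance $\Sigma$. Then*

$$\sum_j\varpi_j\,a_ja_j^\top\preceq\Sigma^{-1},\qquad\varpi_j:=\frac1{|a_j|}\int_{F_j}\mu\,dS. \tag{6}$$

The proof is in Appendix B. The constant is sharp, as truncations of the one-dimensional exponential law show.

For an isotropic uniform measure, $\sum_j\varpi_j=d$. By (6) and Cauchy–Schwarz, a shift along any unit vector $\theta$ loses mass at rate at most $\sum_j\varpi_j|\langle a_j,\theta\rangle|\le\sqrt d$. This is where the radius $d^{-1/2}$ comes from.

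### 3.4 The Final Training Problem

Consider the following setting.

- **A1 (Target).** The density $p$ is log-concave on each of finitely many disjoint convex sets $U_j$. Their union $U$ has mass $1-\eta$.
- **A2 (Local moves).** In $U_j$, the local kernel is a $\pi_j$-walk for $p(\cdot\mid U_j)$, with $|\xi|\le r$ in the isotropic coordinates of that mode. Outside $U$ it stays put.
- **A3 (Jumps).** The jump kernel is any $p$-reversible kernel, such as a neural involution.

Let $J_{\rm loc}$ be the smallest value of $J_{1/\sqrt d}$ over the modes. Let $J_{\rm jump}$ be the largest number in $[0,1]$ for which the jump kernel satisfies

$$\tfrac12\mathbb E\big[(g(X')-g(X))^2\mathbb 1\{X,X'\in U\}\big]\ge J_{\rm jump}\min_{m\in\mathbb R}\int_U(g-m)^2p$$

for all $g$ that are constant on each $U_j$. This is the worst-direction ESJD of the mode indicators. The training problem is to maximize $J_{\rm loc}J_{\rm jump}$.

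**Corollary 1.** *Under A1–A3, if $J_{\rm loc}J_{\rm jump}>0$ and $\varepsilon\le\varepsilon_0$, the equal mixture of the two kernels satisfies*

$$\gamma_{\varepsilon+4\eta}\ge\frac{c\,J_{\rm loc}J_{\rm jump}}{L^6},\qquad L=\log\frac{ed(1+r)}{\varepsilon J_{\rm loc}J_{\rm jump}}.$$

## 4 ALGORITHM

**Training.** Both factors are smallest eigenvalues of finite matrices of one-step statistics. The matrix in (3) is linear in $\pi$, so $J_\rho$ is concave in $\pi$. Over a finite dictionary of increments, maximizing it is a semidefinite program. The guarantees apply to whatever proposal training returns. As with the ordinary ESJD, the expectations are under the target, and we do not analyze their estimation.

**Inference.** The step length can be generated as $S=\pm e^{1-1/u}$ with $u$ uniform on $(0,1)$. A local step costs one draw from $\pi$ and one target evaluation, plus a membership test in the multimodal case.

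## 5 RELATED WORK

**Classical samplers.** Andrieu et al. (2024) bound the gap of Gaussian random walks, and Ascolani et al. (2024) that of Gibbs samplers. Their gap bounds depend on a condition number. Without smoothness, $\tilde O(d^2)$ warm-start bounds on isotropic bodies are known for rotation-invariant moves: the ball walk (Kannan et al., 1997, with Klartag, 2023) and hit-and-run (Chen & Eldan, 2022). For coordinate moves, polynomial bounds are due to Laddha & Vempala (2021) and Narayanan & Srivastava (2022). The best bound we know of is $\tilde O(d^3)$, by Kook & Vempala (2026), who also bound gaps by solving a divergence equation.

**Learned samplers.** Negrea (2019) proposes worst-case autocorrelation over a small function class as a relaxation of the gap, in a diffusion limit. Such relaxations bound the gap from above, and Theorem 1 supplies a converse. Cannella & Tarokh (2022) design objectives from first principles. The certificates of Anonymous (2027) and Hu (2026) concern proposals that approximate the whole target.

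**Techniques.** Calculus in moment coordinates comes from Klartag (2014) and Fathi (2019). As we recall it, the tensor estimate in Lemma 1 and its combination with a density argument are the core of OpenAI's (2026) work on the logarithmic Brunn–Minkowski inequality for symmetric bodies. We claim no credit for that idea. We prove the version needed here and apply it to translations of nonsymmetric measures. Conditioning on a noisy observation is due to Eldan (2013), and Corollary 1 uses a decomposition in the manner of Madras & Randall (2002).

## 6 APPLICATION TO GIBBS SAMPLING

*Hit-and-run with direction law $\pi$* draws a unit vector $\theta\sim\pi$ and resamples the state from $p$ restricted to $x+\mathbb R\theta$. Uniform coordinate directions give the random-scan Gibbs sampler.

**Corollary 2.** *For every isotropic log-concave $p$, every direction law and $\varepsilon\le\varepsilon_0$,*

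$$\gamma_\varepsilon\ge\frac{c\,\lambda_{\min}(\mathbb E\,\theta\theta^\top)}{d\log^4(d/\varepsilon)}.$$

*In particular, the Gibbs sampler has $\gamma_\varepsilon\ge c/(d^2\log^4(d/\varepsilon))$. On a suitably rotated cube it has $\gamma_\varepsilon\le C/d^2$.*

## 7 CONCLUSION

Clipped at $d^{-1/2}$ and measured in the worst direction, the jump distance is a sufficient training objective for random walks on log-concave modes, and this radius is optimal up to logarithms. The guarantee is for warm starts and does not give uniform ergodicity. Within a mode, it requires increments that do not depend on the state. Some such restriction is needed: for a symmetric target, $x\mapsto-x$ has the largest possible ESJD and is not ergodic.

## REFERENCES

Entries marked † are cited from memory for credit only. No proof depends on them.

- C. Andrieu, A. Lee, S. Power, A. Wang. Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.*, 2024.
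- Anonymous. Learning to sample from multimodal distributions. Submitted to ICLR, 2027.
- F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
- D. Bakry, M. Émery. Diffusions hypercontractives. *Sém. Probab. XIX*, 1985.
- C. Cannella, V. Tarokh. Semi-empirical objective functions for MCMC proposal optimization. *ICPR*, 2022.
- Y. Chen, R. Eldan. Hit-and-run mixing via localization schemes. Preprint, 2022.
- P. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.*, 1973.
- D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.*, 2015.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.
- M. Fradelizi, O. Guédon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.*, 2004.
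- M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.
- J. Hu. Self-certifying transport MCMC via dual spectral-gap certificates. arXiv:2605.30722, 2026.
- R. Kannan, L. Lovász, M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Struct. Alg.*, 1997.
- B. Klartag. Logarithmically-concave moment measures I. *GAFA Seminar Notes*, 2014.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.
- A. Kolesnikov, E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.*, 2017.
- † Y. Kook, S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. Preprint, 2026.
- A. Laddha, S. Vempala. Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. *SoCG*, 2021.
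- D. Levy, M. Hoffman, J. Sohl-Dickstein. Generalizing Hamiltonian Monte Carlo with neural networks. *ICLR*, 2018.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Alg.*, 2007.
- N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*, 2002.
- H. Narayanan, P. Srivastava. On the mixing time of coordinate hit-and-run. *Combin. Probab. Comput.*, 2022.
- J. Negrea. Optimal scaling and shaping of random walk Metropolis via diffusion limits of block-i.i.d. targets. arXiv:1902.06603, 2019.
- K. Neklyudov, M. Welling, E. Egorov, D. Vetrov. Involutive MCMC: a unifying framework. *ICML*, 2020.
- † OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, 2026.
- C. Pasarica, A. Gelman. Adaptively scaling the Metropolis algorithm using expected squared jumped distance. *Statist. Sinica*, 2010.
- G. Roberts, A. Gelman, W. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.*, 1997.

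## A CLASSICAL TOOLS

**T1** (Lovász & Vempala, 2007). Let $X$ be isotropic and log-concave in $\mathbb R^n$. Each one-dimensional marginal has density at most $1$ and mass at least $1/e$ on either side of zero. The support therefore contains the ball of radius $1/e$. For unit $\theta$ and $t\ge1$, the events $|\langle\theta,X\rangle|>Ct$ and $|X|>C\sqrt n\,t$ each have probability at most $e^{-t}$.

**T2** (Fradelizi et al., 2016). A log-concave density on $\mathbb R^n$ satisfies $\operatorname{Var}_p(\log p)\le n$.

**T3** (Klartag, 2023). An isotropic log-concave measure on $\mathbb R^n$, $n\ge2$, satisfies $\operatorname{Var}f\le C\log n\;\mathbb E|\nabla f|^2$.

**T4** (Cordero-Erausquin & Klartag, 2015; Klartag, 2014; Fathi, 2019). Let $e^{-V}$ be a centered probability density on $\mathbb R^n$, with $V$ smooth and $\nabla^2V\succeq\alpha I$, $\alpha>0$. There is a convex $\psi$ such that $\nabla\psi$ pushes $e^{-\psi}$ forward to $e^{-V}$, and $\nabla^2\psi\preceq I/\alpha$. By Caffarelli's regularity theory, $\nabla\psi$ is a smooth diffeomorphism.

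**T5** (Chernoff, 1973). On a complete Riemannian manifold with a smooth positive density, every power of the weighted Laplacian is essentially self-adjoint on $C_c^\infty$.

**T6** (Fradelizi & Guédon, 2004). Let $\Phi,\Psi$ be upper semicontinuous on a convex body. Among log-concave probabilities $m$ on it with $\int\Psi\,dm\ge0$, the supremum of $\int\Phi\,dm$ is attained on a point or a segment.

**T7** (Reilly's formula; see Kolesnikov & Milman, 2017). On a smooth bounded convex domain, if $W,h$ are smooth and $h$ has zero normal derivative, then
$$\int(\Delta h-\nabla W\cdot\nabla h)^2e^{-W}\ge\int\big(\|\nabla^2h\|^2+\nabla^2W[\nabla h,\nabla h]\big)e^{-W}.$$

**T8** (Bakry & Émery, 1985). A $1$-strongly log-concave probability satisfies $\operatorname{Ent}(u^2)\le2\mathbb E|\nabla u|^2$, and hence Gaussian concentration.

Matrix norms are Hilbert–Schmidt norms.

## B THE REVERSE CRAMÉR–RAO INEQUALITY

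Let $V,\psi$ be as in T4, and take expectations under $e^{-V}$. Put $x=\nabla\psi(y)$, $\tau=\nabla^2\psi(y)$ and $H=\nabla^2V(x)$. Repeated coordinate indices are summed. Write $\partial_i=\partial/\partial x_i$ and $D_i=\partial/\partial y_i=\tau_{ij}\partial_j$. Their adjoints satisfy

$$\partial_i^*=\partial_iV-\partial_i,\qquad D_j^*=x_j-D_j=\partial_i^*\circ\tau_{ij}.$$

The commutators $[\partial_k,\partial_j^*]=H_{jk}$ and $[D_k,D_j^*]=\tau_{jk}$ give

$$\mathbb E(\partial_j^*a_j)^2=\mathbb E[\partial_ka_j\,\partial_ja_k+H_{jk}a_ja_k], \tag{7}$$

$$\mathbb E(D_j^*a_j)(D_k^*b_k)=\mathbb E[D_ka_j\,D_jb_k+\tau_{jk}a_jb_k]. \tag{8}$$

Let $\mathcal L=D_j^*\partial_j=\partial_j^*D_j$. For $u\in C_c^\infty$ define

$$Q=\nabla_x^2u,\qquad N=\tau Q,\qquad M=\tau Q\tau,\qquad w_i=D_j^*N_{ij}=\partial_k^*M_{ik}.$$

Since $N_{ij}=D_i\partial_ju$, the second commutator gives $w_i=D_i(\mathcal L-1)u$. Consequently $g:=\partial_i^*w_i=\mathcal L(\mathcal L-1)u$, and for smooth $f$,

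$$\mathbb E fg=\mathbb E\operatorname{tr}(M\nabla^2f). \tag{9}$$

**Lemma 1 (Tensor estimate).** $\mathbb E\operatorname{tr}(HM\tau^{-1}M)\le\mathbb E\,\partial_kw_i\,\partial_iw_k$.

*Proof. Step 1: complete a square.* The matrix $A_{ik}=D_kw_i$ is a Hessian in $y$, hence symmetric. Put $q=\operatorname{tr}(\tau Q\tau Q)$. Then

$$\partial_kw_i\,\partial_iw_k=\|\tau^{-1/2}A\tau^{-1/2}\|^2\ge2\operatorname{tr}(AQ)-q. \tag{10}$$

*Step 2: compute the cross term.* By (8),

$$\mathbb E\operatorname{tr}(AQ)=\mathbb E(D_j^*N_{ij})(D_k^*Q_{ik})=\mathbb E[D_kN_{ij}\,D_jQ_{ik}+q].$$

Let $B_k=\partial_kQ$ and $\Gamma_k=D_k\tau$. Both are fully symmetric three-tensors. The integrands in this proof are invariant under a linear change of $x$ with the dual change of $y$. We may therefore evaluate them at each point in coordinates where $\tau=I$. The last integrand becomes

$$q+\sum_k\big[\|B_k\|^2+\operatorname{tr}(B_k\Gamma_kQ)\big]. \tag{11}$$

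*Step 3: compute the curvature term.* Apply $D_iD_j$ to the change-of-variables identity $V=\psi+\log\det\tau$. This gives

$$(\tau H\tau)_{ij}=\tau_{ij}-\partial_k^*\Gamma_{ijk}-\operatorname{tr}(\tau^{-1}\Gamma_i\tau^{-1}\Gamma_j).$$

Multiply by $(Q\tau Q)_{ij}$ and integrate the middle term by parts. Then $\mathbb E\operatorname{tr}(HM\tau^{-1}M)$ is the expectation of an integrand which, where $\tau=I$, equals

$$q-\sum_k\big[2\operatorname{tr}(B_k\Gamma_kQ)+\operatorname{tr}(\Gamma_kQ\Gamma_kQ)+\operatorname{tr}(\Gamma_k^2Q^2)\big]. \tag{12}$$

*Step 4: combine.* Twice (11), minus $q$, minus (12), equals

$$2\sum_k\big\|B_k+\tfrac12(\Gamma_kQ+Q\Gamma_k)\big\|^2\ge0.$$

Together with (10), this proves the claim. □

**Lemma 2 (Density).** *Every function in $L^2(e^{-V})$ orthogonal to the affine functions is an $L^2$ limit of functions $\mathcal L(\mathcal L-1)u$ with $u\in C_c^\infty$.*

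*Proof.* Up to sign, $\mathcal L$ is the weighted Laplacian of the metric $\tau^{-1}$. This metric is complete because $\tau$ is bounded. By T5, $C_c^\infty$ is a core for $\mathcal L^2$, and hence for the self-adjoint operator $\mathcal A=\mathcal L(\mathcal L-1)$.

If $\mathcal Af=0$, choose $u_l\in C_c^\infty$ with $u_l\to f$ and $\mathcal Au_l\to0$. By (9),
$$\mathbb E\operatorname{tr}\big((\tau\nabla^2u_l)^2\big)=\mathbb E\,u_l\mathcal Au_l\to0.$$
Thus $\nabla^2f=0$ as a distribution, and $f$ is affine. The closure of $\mathcal AC_c^\infty$ is $(\ker\mathcal A)^\perp$, which proves the claim. □

*Proof of Theorem 3. Step 1: soften the walls.* For $\ell\ge1$ let

$$\varphi_j=e^{\ell(\langle a_j,x\rangle-1)},\qquad V=\frac{|x|^2}{2\ell}+\langle\beta,x\rangle+\sum_j\varphi_j+\text{const}.$$

Let $m_\ell,\Sigma_\ell$ be the mean and covariance of $e^{-V}$. We apply the preceding calculus after translating by $m_\ell$. Fix $\theta$ and put

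$$f=\partial_\theta V,\qquad I_\ell=\mathbb Ef^2=\mathbb EH[\theta,\theta],\qquad v_\ell=\theta^\top\Sigma_\ell^{-1}\theta.$$

*Step 2: test against $g$.* We have $\nabla^2f=\ell^3\sum_j\langle a_j,\theta\rangle\varphi_ja_ja_j^\top$ and $H\succeq\ell^2\sum_j\varphi_ja_ja_j^\top$. Also $(a^\top Ma)^2\le(a^\top\tau a)(a^\top M\tau^{-1}Ma)$. By (9) and Cauchy–Schwarz,

$$(\mathbb Efg)^2\le R_\ell\,\mathbb E\operatorname{tr}(HM\tau^{-1}M),$$

where

$$R_\ell=\ell^4\sum_j\langle a_j,\theta\rangle^2\,\mathbb E[\varphi_j\,a_j^\top\tau a_j]=\ell^3\sum_j\langle a_j,\theta\rangle^2\,\mathbb E[\varphi_j\langle a_j,x-m_\ell\rangle].$$

The second equality is the identity $\mathbb ED_i\varphi=\mathbb E(x-m_\ell)_i\varphi$. Integration by parts is legitimate here because $\tau$ is bounded and $e^{-V}$ decays faster than any exponential.

Apply Lemma 1, and then (7) to the field $w-\theta$. This yields

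$$(\mathbb Efg)^2\le R_\ell\,\mathbb E(g-f)^2.$$

*Step 3: choose $g$.* The function $f-\langle\Sigma_\ell^{-1}\theta,x-m_\ell\rangle$ is orthogonal to the affine functions. By Lemma 2 we can let $g$ tend to it, obtaining

$$(I_\ell-v_\ell)^2\le R_\ell\,v_\ell. \tag{13}$$

*Step 4: harden the walls.* Let $\ell\to\infty$. Then $m_\ell\to0$ and $\Sigma_\ell\to\Sigma$. Substituting $\langle a_j,x\rangle=1+t/\ell$ and using $\int e^te^{-e^t}dt=1$ gives

$$\ell\,\mathbb E\varphi_j\to\varpi_j,\qquad\ell\,\mathbb E[\varphi_j\langle a_j,x-m_\ell\rangle]\to\varpi_j.$$

Dominated convergence applies throughout, since $\sum_i\varphi_i$ is at least $\varphi_j$ and at least $\exp(\max_i\langle a_i,x\rangle-1)-1$.

With $T=\sum_j\varpi_j\langle a_j,\theta\rangle^2$, we get $I_\ell/\ell\to T$ and $R_\ell/\ell^2\to T$. Hence (13) gives $T^2\le T\,\theta^\top\Sigma^{-1}\theta$. □

## C CLIPPED JUMPS YIELD RAPIDLY MIXING CHAINS

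For a density $\mu$ and a vector $\xi$, define the *window form*

$$\mathcal D^\mu_\xi(f)=\int\min_{m\in\mathbb R}\int_0^1\big(f(z+t\xi)-m\big)^2\mu(z+t\xi)\,dt\,dz.$$

This is the expected variance of $f(X)$ given $X-t\xi$, where $t$ is uniform on $[0,1]$. It is affine invariant, and it is increasing and concave in $\mu$. The main step is the following bound.

**Proposition 1.** *Let $\mu$ be an isotropic exponential measure on a polytope $K\subset\mathbb R^n$ contained in the ball of radius $R$, with $R^2\ge n\ge2$. Let $\omega$ be a finite measure on $\{0<|\xi|\le r\}$, where $1/R\le r\le2$, and suppose $G:=\int\xi\xi^\top d\omega\succeq\lambda I$. Then, for $\|f\|_\infty\le1$ and $\varepsilon\le1/2$,*

$$\operatorname{Var}_\mu f\le\frac{Cr^2R^2\log^2(R/\varepsilon)}\lambda\int\mathcal D^\mu_\xi(f)\,d\omega+\varepsilon.$$

We prove it by writing $f$ minus its mean as the divergence of a flow that vanishes at the walls, and splitting that flow among the vectors $\xi$.

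Lemmas 3–7 use this setting. Write $K=\{\langle a_j,x\rangle\le1\ \forall j\}$ without redundant constraints. T1 and T2 give $|a_j|\le e$ and $|\beta|\le R$. Put

$$t_0=1-R^{-2},\qquad\kappa=\tfrac1{2000},\qquad s(x)=\min\Big\{1,\;R^2\big(1-\max_j\langle a_j,x\rangle\big)\Big\}.$$

The cutoff $s$ is concave and vanishes on $\partial K$.

**Lemma 3 (Room in every direction).** *For each unit vector $\theta$, the set*
$$B_\theta=\{x:\langle a_j,x\rangle\le t_0-\kappa\langle a_j,\theta\rangle^2\ \forall j\}$$
*satisfies $\mu(B_\theta)\ge1/25$.*

*Proof. Step 1: move the walls inward.* Let $K_t=\{\langle a_j,x\rangle\le1-t\langle a_j,\theta\rangle^2\ \forall j\}$. While $\mu(K_t)\ge1/2$, the conditioned measure has mean $|m_t|\le\sqrt2$. Its one-dimensional marginal densities are at most $2$, so its covariance is at least $I/48$.

Define $\varpi_j(t)$ as in (6) for this measure and the vectors $a_j$. Put $h_j=1-t\langle a_j,\theta\rangle^2-\langle a_j,m_t\rangle\in(0,5]$. Theorem 3, applied after centering, gives $\sum_j\varpi_j(t)\langle a_j,\theta\rangle^2/h_j\le48$. Therefore

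$$-\frac d{dt}\log\mu(K_t)=\sum_j\varpi_j(t)\langle a_j,\theta\rangle^2\le240.$$

It follows that $\mu(K_{1/1000})\ge1/2$.

*Step 2: dilate.* The set $B_\theta$ contains $t_0K_{1/1000}$. Its measure is at least $\frac12t_0^ne^{-|\beta|/R}\ge1/(8e)$. □

Fix $\eta\le1/2$ and let $\sigma^2=C\log n\log(1/\eta)$ with $C$ large. Let $X\sim\mu$ and $Y=X+\sigma Z$, with $Z$ standard Gaussian. The law of $X$ given $Y=y$ is
$$\nu_y(x)\propto\mu(x)e^{-|x-y|^2/2\sigma^2}.$$
Call $\theta$ *good for $y$* if $\nu_y(B_\theta)\ge1/100$.

**Lemma 4 (Localization).** *We have $\operatorname{Var}_\mu f\le2\,\mathbb E\operatorname{Var}_{\nu_Y}f$. Each fixed $\theta$ is good for $Y$ with probability at least $1-100\eta$.*

*Proof. Step 1: variance.* Let $\phi(Y)$ be centered and put $\Phi(x)=\mathbb E\phi(x+\sigma Z)$. Then $|\nabla\Phi(x)|^2\le\sigma^{-2}\mathbb E\phi(x+\sigma Z)^2$, so T3 gives $\operatorname{Var}\Phi(X)\le\frac12\operatorname{Var}\phi(Y)$. Taking adjoints gives $\operatorname{Var}\mathbb E[f(X)\mid Y]\le\frac12\operatorname{Var}_\mu f$, which is the first claim.

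*Step 2: good directions.* Let $E$ be the set of $y$ for which $\theta$ is not good, and put $\Phi(x)=\mathbb P(x+\sigma Z\in E)$. Jensen's inequality for Gaussian exponential moments gives

$$\sigma|\nabla\Phi|\le\Phi\sqrt{2\log(1/\Phi)}\le(\Phi+\eta)\sqrt{2\log(1/\eta)}.$$

With $m=\mathbb E(\Phi+\eta)$, T3 implies $\operatorname{Var}\Phi\le m^2/100$. By Lemma 3 and Cauchy–Schwarz, $\mathbb E(\Phi+\eta)\mathbb 1_{B_\theta}\ge m/50$. On the other hand,
$$\mathbb E\,\Phi\mathbb 1_{B_\theta}=\mathbb P(Y\in E,X\in B_\theta)\le\mathbb P(Y\in E)/100.$$
Since $m\ge\mathbb P(Y\in E)$, the claim follows. □

In the next three lemmas, $\nu=\nu_y$ for a fixed $y$.

**Lemma 5 (Trace inequality).** *Let $b\ge0$ be continuous and concave on a convex body $\Omega\subset K$, with $\nu(\{x\in\Omega:b\ge\kappa\})\ge1/100$. For $u\in C^1(\Omega)$ and $t\le\kappa/2$,*

$$\int_{\Omega\cap\{b\le t\}}u^2\,d\nu\le Ct\int_\Omega\big(u^2+\sigma^2|\nabla u|^2\big)d\nu.$$

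*Proof. Step 1: reduce to a segment.* Apply T6 to the two functions
$$\mathbb 1\{b\ge\kappa\}-\tfrac1{100},\qquad u^2\mathbb 1\{b\le t\}-Ct(u^2+\sigma^2|\nabla u|^2),$$
each multiplied by $e^{-|x-y|^2/2\sigma^2}$. Point masses are trivial. After rescaling, it suffices to treat $\sigma=1$ and a $1$-strongly log-concave probability density $\varrho$ on an interval, with $\mathbb P(b\ge\kappa)\ge1/100$.

Let $z_0$ be the right endpoint of $\{b\ge\kappa\}$. We bound the part of $\{b\le t\}$ to its right. The left side is symmetric.

*Step 2: a pointwise bound.* The ratio of a log-concave density to its distribution function is nonincreasing. Hence $\varrho(x)\le100\varrho(z)$ for $z_0\le z\le x$. Integrating the derivative of $(z-z_0)u(z)^2$ gives

$$(x-z_0)u(x)^2\varrho(x)\le100\int\big[u^2+(z-z_0)_+^2u^2+u'^2\big]\varrho.$$

By Gaussian concentration, $\int e^{(z-z_0)_+^2/8}\varrho\le C$. Entropy duality and T8 therefore bound the middle term by $C\int(u^2+u'^2)\varrho$. Thus

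$$(x-z_0)u(x)^2\varrho(x)\le C\int(u^2+u'^2)\varrho. \tag{14}$$

*Step 3: integrate.* Suppose the right part of $\{b\le t\}$ is $[z_1,z_2]$. Concavity and $b\ge0$ give $z_2-z_1\le(2t/\kappa)(z_1-z_0)$. Divide (14) by $x-z_0$ and integrate over $[z_1,z_2]$. □

Write $\|u\|_s^2=\int s^2(u^2+\sigma^2|\nabla u|^2)\,d\nu$.

**Lemma 6 (Cost of the cutoff).** *Suppose $|y|\le2\sigma^2R$. Let $u$ be locally $H^1$ in the interior of $K$, with $\|u\|_s<\infty$. Then $u\in L^2(\nu)$, and for unit $\theta$,*

$$\int(\partial_\theta s)^2u^2d\nu\le\begin{cases}CR^2\|u\|_s^2&\text{if }\theta\text{ is good for }y,\\ CR^4\|u\|_s^2&\text{always.}\end{cases}$$

*Proof. Step 1: leave the boundary along rays.* Parametrize $\{s<1\}$ by $x=(1-s/R^2)x_0$, with $x_0\in\partial K$ and $s\in(0,1)$. Along each ray, the Jacobian varies by a factor of at most $4$. The log-density varies by at most $R^{-1}(|\beta|+3R)\le4$. Moreover $|du/ds|\le|\nabla u|/R$.

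The one-dimensional Hardy inequality reads
$$\int_0^1u^2\le C\int_{1/2}^1u^2+C\int_0^1s^2u'^2.$$
It shows that $u\in L^2(\nu)$. On $\{s<1\}$, the function $(\partial_\theta s)^2$ is constant along rays and at most $e^2R^4$. Hence

$$\int(\partial_\theta s)^2u^2d\nu\le C\int_{\{1/2<s<1\}}(\partial_\theta s)^2u^2d\nu+CR^2\|u\|_s^2. \tag{15}$$

This already proves the second bound.

*Step 2: bound the trace on each level set.* Let $\theta$ be good and let $t\in[t_0,1-\frac12R^{-2}]$. On $\Omega=tK$ put

$$b(x)=\min_{j:\langle a_j,\theta\rangle\ne0}\frac{t-\langle a_j,x\rangle}{\langle a_j,\theta\rangle^2}.$$

This function is concave and at least $\kappa$ on $B_\theta$. The set $\{b\le\epsilon\}$ is a union of slabs along the facets, of widths $\epsilon\langle a_j,\theta\rangle^2/|a_j|$, whose overlaps have volume $O(\epsilon^2)$. Letting $\epsilon\to0$ in Lemma 5 gives

$$\sum_j\frac{\langle a_j,\theta\rangle^2}{|a_j|}\int_{tF_j}u^2\nu\,dS\le C\|u\|_s^2,$$

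where we used $s\ge1/2$ on $tK$. This holds first for smooth $u$ and then by density.

*Step 3: integrate over the levels.* By the coarea formula, the remaining integral in (15) is $R^4$ times the integral of the last left-hand side over $t$. The range of $t$ has length $\frac12R^{-2}$. □

For a vector field $F$, write $\delta F=-\nu^{-1}\operatorname{div}(\nu F)$.

**Lemma 7 (A flow that vanishes at the walls).** *For centered $g\in L^2(\nu)$, there is a locally $H^1$ field $w$ with $\delta(sw)=g$ in the interior of $K$ and*
$$\sum_i\|w_i\|_s^2\le2\sigma^2\int g^2d\nu.$$
*If $|y|\le2\sigma^2R$, then $sw\in H_0^1(K)$.*

*Proof. Step 1: the smooth case.* Suppose first that the domain is smooth and convex, that $g$ and $s$ are smooth, and that $s$ is concave and positive on the closure. Solve the Neumann problem $\delta(s\nabla h)=g$. Put $w=\nabla h$ and $a=\langle\nabla s,w\rangle$.

Apply T7 with $e^{-W}=s^2\nu$. Here
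$$\nabla^2W\succeq\sigma^{-2}I+2\nabla s\nabla s^\top/s^2,\qquad\nabla W\cdot\nabla h-\Delta h=(g-a)/s.$$
Therefore

$$\int s^2\big(\|\nabla w\|^2+\sigma^{-2}|w|^2\big)d\nu\le\int\big[(g-a)^2-2a^2\big]d\nu\le2\int g^2d\nu.$$

*Step 2: pass to the limit.* Exhaust the interior of $K$ by smooth convex domains. Mollify $s$, and approximate $g$ by smooth functions centered on those domains. The resulting fields are bounded in $H^1_{\rm loc}$. A weak limit solves the equation and retains the bound.

*Step 3: boundary values.* Lemma 6 gives $w\in L^2$. Since $s$ is Lipschitz and vanishes on $\partial K$, both $\nabla(sw)$ and $sw/\operatorname{dist}(\cdot,\partial K)$ are in $L^2$. Hence $sw\in H^1_0(K)$. □

*Proof of Proposition 1. Step 1: select the observation.* Take $\eta=\varepsilon/(200nR^2)$, so that $\sigma^2\le C\log^2(R/\varepsilon)$. Let $\chi(y)$ be the $\omega$-integral of $|G^{-1/2}\xi|^2$ over those $\xi$ whose direction is not good for $y$. The integral over all $\xi$ is $n$, so Lemma 4 gives $\mathbb E\chi(Y)\le100\eta n$.

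By Markov's inequality and a Gaussian tail bound, with probability at least $1-\varepsilon$ we have $\chi(Y)\le R^{-2}$ and $|Y|\le2\sigma^2R$. Fix such an observation.

*Step 2: split the flow.* Apply Lemma 7 to $g=f-\int f\,d\nu$. Put $u_\xi=\langle G^{-1}\xi,w\rangle$ and $A_\xi=su_\xi$, extended by zero outside $K$. Since $w=\int\xi u_\xi\,d\omega$,

$$\operatorname{Var}_\nu f=-\iint f\,\partial_\xi(\nu A_\xi)\,dx\,d\omega, \tag{16}$$

where $\partial_\xi=\xi\cdot\nabla$.

*Step 3: split each line into windows.* Let $\zeta(t)=6t(1-t)$. Because $\int_0^1\zeta=1$ and $\int_0^1\zeta'=0$,

$$\int f\,\partial_\xi(\nu A_\xi)\,dx=\int\!\!\int_0^1f(z+t\xi)\,\partial_t\big[\zeta(t)(\nu A_\xi)(z+t\xi)\big]dt\,dz.$$

The bracket vanishes at $t=0$ and $t=1$, so any constant can be subtracted from $f$ in the inner integral.

If $B$ vanishes at the ends of an interval, integration by parts gives
$$\int\big((e^{-W}B)'\big)^2e^W=\int(B'^2+W''B^2)e^{-W}.$$
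We use this on the intersection of each window with $K$, where $B=\zeta A_\xi$ and $W''=|\xi|^2/\sigma^2\le4$. Cauchy–Schwarz then yields

$$\Big|\int f\,\partial_\xi(\nu A_\xi)\Big|^2\le C\,\mathcal D_\xi^\nu(f)\int\big[A_\xi^2+(\partial_\xi A_\xi)^2\big]d\nu.$$

*Step 4: sum the costs.* By Lemma 6, the last integral is at most $Cr^2R^2\|u_\xi\|_s^2$ for good directions, and at most $Cr^2R^4\|u_\xi\|_s^2$ otherwise. Put $\mathcal W=\sum_i\|w_i\|_s^2$. Then

$$\int\|u_\xi\|_s^2\,d\omega\le\frac{\mathcal W}\lambda,\qquad\int_{\text{not good}}\|u_\xi\|_s^2\,d\omega\le\frac{\chi(y)\mathcal W}\lambda.$$

The total cost is thus at most $Cr^2R^2\mathcal W/\lambda$, and $\mathcal W\le2\sigma^2\operatorname{Var}_\nu f$. Cauchy–Schwarz in (16) gives

$$\operatorname{Var}_\nu f\le\frac{Cr^2R^2\sigma^2}\lambda\int\mathcal D_\xi^\nu(f)\,d\omega.$$

*Step 5: average.* The excluded observations contribute at most $\varepsilon$ to $\mathbb E\operatorname{Var}_{\nu_Y}f$. Concavity gives $\mathbb E\mathcal D_\xi^{\nu_Y}\le\mathcal D_\xi^\mu$. Apply Lemma 4 and replace $\varepsilon$ by $\varepsilon/2$. □

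*Proof of Theorem 1.* Assume $\|f\|_\infty\le1$. Put
$$\bar\xi=\xi\min\{1,1/(\sqrt d\,|\xi|)\},\qquad\lambda=\lambda_{\min}(\mathbb E\bar\xi\bar\xi^\top).$$
Since $\Delta$ is parallel to $\xi$ and no longer than it, $\lambda\ge J$.

*Step 1: lift to an exponential measure.* Let $V=-\log p$ and $\beta=\operatorname{Cov}(V(X),X)$. T2 gives $|\beta|\le\sqrt d$. Put $T=V(X)-\langle\beta,X\rangle+E$, where $E$ is an independent standard exponential variable.

Then $T$ is uncorrelated with $X$, and $(X,T)$ has density $e^{-t-\langle\beta,x\rangle}$ on a convex set. Standardizing $T$ gives an isotropic exponential measure $\mu_0$ on a convex set $K_0\subset\mathbb R^n$, with $n=d+1$. We regard $f$ as a function on $\mathbb R^n$ and $\bar\xi$ as a horizontal vector.

*Step 2: apply Proposition 1.* By T1, some polytope in $K_0$ of radius $C\sqrt d\log(1/\varepsilon)$ has mass at least $1-\varepsilon/12$. For $\varepsilon\le\varepsilon_0$, T1 also shows that the conditioned measure $\mu$ has mean of norm at most $1$ and covariance between $I/2$ and $2I$. Making $\mu$ isotropic therefore changes lengths by a factor of at most $\sqrt2$.

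Let $\omega$ be the law of $\bar\xi$, with any mass at zero removed, plus an atom of mass $d\lambda$ at the vertical vector of length $d^{-1/2}$. The vertical window form of $f$ vanishes. Also $\mu\le2\mu_0$ and $\operatorname{Var}_pf\le\operatorname{Var}_\mu f+\varepsilon/3$. Proposition 1, with step bound $\sqrt{2/d}$, gives

$$\operatorname{Var}_pf\le\frac{C\log^4(d/\varepsilon)}\lambda\,\mathbb E_\pi\mathcal D_{\bar\xi}^{\mu_0}(f)+\frac{2\varepsilon}3. \tag{17}$$

*Step 3: discard very short windows.* Fix $\eta<1/e$. For each $z$, the set $I=\{t\in[0,1]:z+t\bar\xi\in K_0\}$ is an interval. By T1, every point of $(1-e\eta)K_0$ remains in $K_0$ after a shift by $\eta\bar\xi$. Since $\mu_0$ is centered and exponential, Jensen's inequality gives $\mu_0((1-e\eta)K_0)\ge(1-e\eta)^n$.

If the current point lies in $(1-e\eta)K_0$ and has window position $t\le1-\eta$, then $|I|\ge\eta$. Windows with $|I|<\eta$ thus have probability at most $Cn\eta$.

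*Step 4: compare with the Metropolis form.* On $I$, the density varies by a factor of at most $e^{|\langle\beta,\bar\xi\rangle|}\le e$. Writing $f_t,\mu_t$ for values along the window, we get for $|I|\ge\eta$

$$\min_m\int_I(f_t-m)^2\mu_t\,dt\le\frac e2\iint_{I^2}\frac{(f_t-f_{t'})^2\min(\mu_t,\mu_{t'})}{\max(|t-t'|,\eta)}\,dt\,dt'.$$

Integrate over $z$, and bound the vertical integral of the minimum by the minimum of the vertical integrals. With $\bar\xi=\alpha\xi$, this gives

$$\mathcal D_{\bar\xi}^{\mu_0}(f)\le C\int_{-\alpha}^\alpha\!\int\frac{(f(x+t\xi)-f(x))^2\min\{p(x),p(x+t\xi)\}}{\max(|t|,\alpha\eta)}\,dx\,dt+Cn\eta.$$

The definition of $k$ gives $1/\max(|t|,\alpha\eta)\le C\log^2(e/\alpha\eta)\,k(t)$, and $\alpha\ge1/(\sqrt d(1+r))$. Choose $\eta=c\varepsilon J/(nL^4)$, so that this logarithm is at most $CL$. Averaging over $\xi$ and inserting into (17) gives

$$\operatorname{Var}_pf\le\frac{CL^6}\lambda\,\mathcal E(f)+\varepsilon.$$

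Thus $\gamma_\varepsilon\ge c\lambda/L^6$, which implies (4).

*Step 5: the unclipped ESJD.* Conditionally on $\xi$, both $X$ and $X'$ have law $p$, and $\Delta$ is parallel to $\xi$. Hence $\mathbb E[|\Delta|^2\mid\xi]\le\min(|\xi|^2,4)$. It follows that $J_\infty\le4(1+d\min(r,1)^2)\lambda$, which gives the lower bound in (5).

For the upper bound, let $\theta$ attain $J_\infty$. By T1, truncating $\langle\theta,x\rangle$ at a universal level gives a function $f$ with variance at least $3/4$. For $\varepsilon\le\varepsilon_0$ we have $\varepsilon\|f\|_\infty^2\le1/4$. Since $\mathcal E(f)\le J_\infty/2$, (1) gives $\gamma_\varepsilon\le J_\infty$. □

## D SHARPNESS AND CONSEQUENCES

For $z\in\mathbb R^m$, let $\operatorname{mid}(z)=\frac12(\max_iz_i+\min_iz_i)$. If $z$ is uniform on $[-1,1]^m$, each spacing of its order statistics has second moment at most $8/m^2$. In particular, $\mathbb E\operatorname{mid}(z)^2\le8/m^2$.

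*Proof of Theorem 2. Step 1: the piston.* Let $m=d-1$ and let $(u,z)$ be uniform on $[-1,1]\times[-1,1]^m$. Isotropic lengths are $\sqrt3$ times the lengths in these coordinates. Let $e_0$ be the direction of $u$ and put $\mathbf 1=e_1+\dots+e_m$. Take

$$\xi=\frac r{10}\Big(e_i\pm\Big(\frac{e_0}{\sqrt m}+\frac{\mathbf 1}m\Big)\Big),$$

with $i\in\{1,\dots,m\}$ and the sign uniform. Its isotropic length is at most $r$.

*Step 2: the jumps are long in every direction.* Since $\|S\xi\|_1\le0.3$, the move is accepted with probability at least $1/2$ given $(S,\xi)$. For $(a,b)\in\mathbb R\times\mathbb R^m$,

$$\mathbb E\langle(a,b),\xi\rangle^2=\frac{r^2}{100m}\Big(|b|^2+\Big(a+\frac{\langle b,\mathbf 1\rangle}{\sqrt m}\Big)^2\Big)\ge\frac{r^2(a^2+|b|^2)}{300m}.$$

Hence $J_r=J_\infty\ge cr^2/d$.

*Step 3: a slow function.* The function $f_0=u-\sqrt m\operatorname{mid}(z)$ is invariant under translation along $e_0/\sqrt m+\mathbf 1/m$. Only the $e_i$ part of a move changes it.

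Write $\max_lz_l=\max_{l\ne i}z_l+\Delta_i(z)$. The excess $\Delta_i(z)\ge0$ is invariant under common shifts. The $e_i$ part of a move therefore changes the maximum by $\Delta_i(z')-\Delta_i(z)$.

Each of $z,z'$ is uniform and independent of $i$. The excess equals the top spacing if $i$ is the maximizing index, and is zero otherwise. Its second moment is thus at most $8/m^3$. The same argument applies to the minimum, so $\mathcal E(f_0)\le C/m^2$.

*Step 4: conclude.* Truncate $f_0$ to $[-1,1]$. This does not increase its Dirichlet form. The result is within $\sqrt{8/m}$ of $u$ in $L^2$, so its variance is at least $1/4$ for large $m$. Now (1) gives $\gamma_\varepsilon\le C/d^2$. □

*Proof of Corollary 1.* Let $\|f\|_\infty\le1$, let $\bar f$ equal the mean of $f$ on each $U_j$, and put $W=\int_U(f-\bar f)^2p$. Apply the definition of $J_{\rm jump}$ to $\bar f$. The inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$ gives

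$$\min_m\int_U(\bar f-m)^2p\le\frac{3\mathcal E_{\rm jump}(f)+3W}{J_{\rm jump}}.$$

Hence $\operatorname{Var}_pf\le(3\mathcal E_{\rm jump}(f)+4W)/J_{\rm jump}+4\eta$. Theorem 1, applied in each mode with accuracy $\varepsilon J_{\rm jump}/4$, gives

$$W\le\frac{CL^6}{J_{\rm loc}}\mathcal E_{\rm loc}(f)+\frac{\varepsilon J_{\rm jump}}4.$$

Combine the two bounds, using $J_{\rm loc}\le1$. □

*Proof of Corollary 2. Step 1: the lower bound.* The Dirichlet form of hit-and-run is the expected variance of $f(X)$ given the chosen line. A lifted window in direction $\theta$ determines that line, so this form is at least $\mathbb E_\pi\mathcal D^{\mu_0}_{\theta/\sqrt d}(f)$. Apply (17) with $\lambda=\lambda_{\min}(\mathbb E\theta\theta^\top)/d$.

*Step 2: the rotated cube.* On $[-1,1]^d$, run the Gibbs sampler in an orthonormal basis containing $\theta=\mathbf 1/\sqrt d$. The function $\langle\theta,z\rangle-\sqrt d\operatorname{mid}(z)$ is constant on lines parallel to $\theta$. The expected conditional variance of $\langle\theta,z\rangle$ on such a line is therefore at most $8/d$.

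The other basis directions do not change $\langle\theta,z\rangle$, so its Dirichlet form is at most $8/d^2$. Truncating it at a universal level and applying (1) gives $\gamma_\varepsilon\le C/d^2$. □
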